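# Private Multi-Party Learning When Every Noise Sample Leaks: Asymptotically Optimal Noise for Many Honest Parties

Claude

*Autonomous unpublished manuscript*

## Abstract

The cheapest way to generate noise for private multi-party training is to let each of $n$ parties add a sample of its own. Existing privacy proofs need some of these samples to stay entirely secret, whereas a side channel in the sampler reveals a little about all of them. We study a semi-honest adversary who knows the samples of $t$ parties, fixed in advance, and adaptively learns $\ell$ arbitrary bits about each scalar sample of the other $h=n-t$.

If $h\ll4^\ell$, no additive noise is private. If $h$ exceeds $4^\ell$ by a logarithmic factor, a suitable sampling law makes the honest noise statistically indistinguishable from a secret Gaussian plus a term from which all leakage can be simulated. Standard DP-SGD accountants then apply.

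We also determine the optimal variance. Suppose that samples are independent, each party uses one law for all coordinates, the dimension $b$ grows, the statistical error $\delta$ vanishes, and $h/4^\ell$ exceeds every power of $\ln(hb/\delta)$. Then matching the privacy of a trusted curator's Gaussian mechanism takes
$$(1+o(1))\,\frac nh\Big(1-\frac{\tanh z}{z}\Big)^{-1},\qquad z=\frac{\ln(h/4^\ell)}{2^{\ell+1}},$$
times the curator's variance. A truncated $|x|^{-3}$ density attains this. In particular, any constant number of leaked bits per sample is asymptotically free, while Gaussian samples pay a factor of about $2.75$ for a single bit.

**Keywords:** Differential Privacy, Secure Multi-Party Computation, Distributed Noise Generation, Leakage Resilience

## 1 Introduction

Parties who train a differentially private model together need noise that none of them knows. Sampling it inside a secure multi-party computation (MPC) is expensive. Das et al. [7] avoid this expense by having each party sample locally. They prove that training remains private when the adversary learns $t$ of the $n$ samples and nothing about the others. The price is a factor $n/(n-t)$ in variance.

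Samplers, however, have side channels [13]. If all parties run the same code, one flaw affects every sample. This raises two questions.

The first is whether any privacy survives. There are reasons to doubt it. One bit about a curator's noise can distinguish two neighbouring datasets with certainty. For integer noise, the parities of the $n$ samples and of the noisy sum give the parity of the true sum, however large $n$ is. An adversary may also choose what to learn after seeing the output.

The second is how much accuracy must be given up, and which distribution the parties should sample.

We answer both questions when there are many honest parties and each sample leaks a bounded number of bits.

### 1.1 Our Contributions

Write $h=n-t$, and let $Q=2^\ell$ be the number of values that the leakage from one scalar sample can take. Corruptions are static and semi-honest.

- *A secret Gaussian survives the leakage (Theorem 3.2).* Consider i.i.d. bounded samples whose density is bounded above, and bounded below on some interval. For large $h$, their sum behaves as if it contained an independent, fully secret Gaussian. Its variance is almost $h$ times the optimal $Q$-level quantization error of one sample. The simulation error is exponentially small, even for adaptive leakage chosen after seeing the sum.

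- *Private training with leaky samplers (Theorem 3.1).* For $T$ iterations in dimension $b$, it suffices to have $h\ge C Q^2\ln(hbT/\delta)$ to reduce training to leak-free DP-SGD, with statistical error $\delta$. The parties only change their sampling law. A fixed-point version needs one truncation of each noisy sum (Proposition 4.1).

- *The optimal variance, with its leading constant (Theorem 5.1).* We prove the formula in the abstract under the assumptions stated there. The lower bound allows a different law for each party and uses only non-adaptive leakage. Privacy is impossible at any variance when $h=o(Q^2)$ (Proposition 5.2).

| Leakage per sample | Optimal samples | Gaussian samples |
|---|---|---|
| 1 bit | $1$ | $\approx2.75$ |
| 2 bits | $1$ | $\approx8.5$ |
| $1\ll Q\ll\ln h$ | $1$ | $2Q^2/(\sqrt3\pi)$ |
| $\ln h\ll Q\le h^{0.49}$ | $12Q^2/\ln^2(h/Q^2)$ | $2Q^2/(\sqrt3\pi)$ |
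| $Q\gg\sqrt h$ | no privacy | no privacy |

Table 1: Asymptotic variance factor due to leakage, on top of $n/h$. The first four rows are under the assumptions of Theorem 5.1.

### 1.2 Our Techniques

A leakage transcript confines each sample to a set, which may be highly irregular. A central limit theorem for the resulting sum would give only polynomially small error. We instead remove the high frequencies of the sum and divide its Fourier transform by that of a Gaussian. This gives a signed weight on transcripts. We prove that its negative part is exponentially small, so a simulator can use it as a probability distribution and answer queries online. The guarantee then composes across coordinates and iterations.

What remains is a game between the sampler and a quantizer. The density $|x|^{-3}$ spreads its variance evenly over logarithmic scales, and a quantizer with few levels must neglect most of them. The adversary's best reply is to reduce each sample modulo a fixed length and quantize it on a randomly shifted, nearly geometric grid. Both strategies give the value $1-\tanh(z)/z$.

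### 1.3 Related Work

Distributed noise generation goes back to Dwork et al. [10]. Sums of discrete Gaussians are analysed in [7, 14], infinitely divisible noise in [12], and locally rounded Gaussians in [18]. These analyses assume that the honest samples are secret. Jin et al. [13] demonstrate timing attacks on samplers, and [3] studies countermeasures. Dodis et al. [8] treat a curator with imperfect randomness.

The closest work is that of Benhamouda et al. [4], who prove that additive secret sharing over prime fields resists local leakage. Our Lemma 3.4 adapts their Fourier argument. Their shares are uniform, so it is enough that every nonzero frequency is damped. Our samples must be small, so low frequencies survive and determine the privacy level. Lemma 3.5 and the simulator handle these frequencies. The view of adaptive leakage as a communication protocol follows [16].

We also use classical tools: saddlepoint integration [6], companding [5] and optimal quantization [11, 17]. Minimax quantizers under moment constraints were studied in [2], and it is known that a second moment alone does not force quantization error $O(Q^{-2})$ [11]. Reducing summands modulo a lattice or hashing them linearly to communicate a sum appears in [15, 19]. We are not aware of an earlier Gaussian simulation theorem or optimal variance formula for leaky distributed noise.

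### 1.4 Organization

Section 2 defines the model. Section 3 gives the algorithm and proves its privacy. Section 4 treats fixed-point arithmetic and MPC. Section 5 determines the optimal variance, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notation

The letters $c,C,C_0$ denote positive absolute constants. We write $\Phi$ for the standard normal distribution function, $\varphi_V$ for the density of $\mathcal N(0,V)$, and $x_\pm=\max(\pm x,0)$. Distance between distributions means total variation distance. The Fourier transform is $\hat f(\theta)=\int e^{i\theta x}f(x)\,dx$. All sets and strategies are measurable.

For an integer $Q\ge2$, the *quantization error* of a density $f$ is
$$D_Q(f)=\inf_{c_1,\dots,c_Q}\int\min_k(x-c_k)^2f(x)\,dx .$$
It equals $w^2/(12Q^2)$ for the uniform density on an interval of length $w$. Write $D_Q^{\mathsf G}$ for the standard Gaussian. Then $D_2^{\mathsf G}=1-2/\pi$, $D_4^{\mathsf G}\approx0.1175$, and $D_Q^{\mathsf G}\sim\sqrt3\pi/(2Q^2)$ [11, 17].

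Finally, let
$$\rho(z)=1-\frac{\tanh z}{z}.$$
This function increases from $0$ to $1$ and satisfies $\rho(z)\le z^2/3$, with asymptotic equality as $z\to0$.

### 2.2 Threat Model

**Definition 2.1 (Bounded leakage).** A *leakage query* names one scalar sample $\eta$ and a function $\mathsf{Leak}:\mathbb R\to[q]$ with $q\ge2$. It returns $\mathsf{Leak}(\eta)$. An algorithm is *$Q$-bounded* if, for each sample and in every execution, the product of the values $q$ in its queries to that sample is at most $Q$.

A *$(t,Q)$-adversary* chooses $t$ parties in advance and learns all their samples. It sees every noisy sum and makes $Q$-bounded queries to the samples of the other $h=n-t$ parties. Queries may be interleaved arbitrarily and may depend on everything seen so far. The adversary is computationally unbounded and does not alter the execution. Its *view* is everything it sees, including the answers.

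Leakage from the coins used to generate a sample is covered too. Those coins are distributed as a function of the sample and of independent randomness, and we may hand that randomness to the adversary.

### 2.3 Differential Privacy

A view is $(\varepsilon,\delta)$-DP if its laws $P,P'$ on any adjacent datasets satisfy $P(E)\le e^\varepsilon P'(E)+\delta$ for all events $E$.

The *Gaussian oracle* $\mathcal G_V$ holds a dataset and interacts with an analyst for $T$ rounds. In each round the analyst submits a model. The oracle secretly draws a batch and returns the sum of the clipped gradients plus $\mathcal N(0,V\mathbf I_b)$. Standard DP-SGD accountants [1, 9] bound the privacy of $\mathcal G_V$ against arbitrary analysts.

To compare variances, we consider a single release of $x\in\mathbb R^b$ with $L_2$-sensitivity $\Delta$. We use Gaussian differential privacy [9] with a statistical error.

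**Definition 2.2.** A release is *$(\mu,\delta)$-Gaussian private* if the following holds for each adversary and each pair with $\|x-x'\|_2\le\Delta$. Some randomized map takes $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$ to within distance $\delta$ of the views on $x$ and $x'$, respectively.

A leak-free curator achieves $(\mu,0)$ with Gaussian noise of variance $\Delta^2/\mu^2$. Under Definition 2.2, the two views are at distance at most
$$2\Phi(\mu/2)-1+2\delta. \tag{1}$$

## 3 DP-SGD with Leaky Noise

For $B\ge2a>0$, define the density
$$f_{a,B}(x)=A\,|x|^{-3}\quad\text{for }a\le|x|\le B,\qquad A=(a^{-2}-B^{-2})^{-1}\in\big[a^2,\tfrac43a^2\big].$$
Our algorithm follows that of [7], with this density in place of the discrete Gaussian.

**Algorithm 1: DP-SGD with local power-law noise.** For $\tau=1,\dots,T$:

1. Draw a secret batch, and let $x_\tau\in\mathbb R^b$ be the sum of its clipped gradients.
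2. Each party $j$ draws the $b$ coordinates of $\eta_{\tau,j}$ independently from $f_{a,B}$.
3. Compute $y_\tau=x_\tau+\sum_{j=1}^n\eta_{\tau,j}$, and update the model using $y_\tau$.

### 3.1 Privacy Guarantee

**Theorem 3.1.** *Let $\gamma,\delta\in(0,1/2)$ and $\Lambda=C_0\gamma^{-3}\ln(hbT/\delta)$, and assume $h\ge32Q^2\Lambda$. Choose $a,B$ with $(B/a)^2=h/(8Q^2\Lambda)$. Let $\sigma_0^2$ be the variance of $f_{a,B}$, and put*
$$V=(1-2\gamma)\,h\sigma_0^2\,\rho\Big(\frac{\ln(B/a)}{Q+1}\Big).$$
*For every $(t,Q)$-adversary against Algorithm 1, there is an analyst for $\mathcal G_V$ whose output is within distance $\delta$ of the adversary's view on every dataset. Hence, if $\mathcal G_V$ is $(\varepsilon,\delta_0)$-DP, the view is $(\varepsilon,\delta_0+(1+e^\varepsilon)\delta)$-DP.*

The theorem rests on a statement about one scalar sum. Consider two experiments with a distinguisher.

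- **Real.** Draw $\eta_1,\dots,\eta_h$ independently from $f$. Give the distinguisher $\sum_j\eta_j$, and answer its leakage queries truthfully.
- **Ideal.** A simulator draws a number $S$. The distinguisher is given $S+\Gamma$, where $\Gamma\sim\mathcal N(0,V)$ is independent of the simulator's coins. The simulator answers the queries one at a time and is not given $\Gamma$.

**Theorem 3.2 (Gaussian simulation).** *Let $f$ be a density on $[-B,B]$ with $f\le M$, and suppose that $f\ge p/w$ on an interval $I$ of length $w\le B$. Let $\gamma\in(0,1/2)$, and put*
$$V=(1-2\gamma)\,h\,D_Q(f),\qquad\Lambda=\frac{hpw^2}{Q^2B^2}.$$
*There is a single simulator against which every $Q$-bounded distinguisher has advantage at most $C\,hQBM\,e^{-c\gamma^3\Lambda}$.*

#### 3.1.1 Overview of Proof Technique

Rescale so that $B=1$, which gives $QM\ge1$. Set
$$D=D_Q(f),\qquad\theta_0=\gamma/120,\qquad\xi=e^{-c\gamma^3\Lambda},$$
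with $c$ sufficiently small. Comparison with the uniform density on $I$ gives $hD\ge\Lambda/12$. Also $\Lambda\le h$.

We may assume that the claimed bound is below $1$. Taking $C$ large then ensures
$$h\ge4,\qquad\gamma hD\theta_0^2\ge1,\qquad hQM\xi\le1/100 .$$

Fix the distinguisher's coins and the number it is given. Its strategy becomes a finite decision tree. Each node is a rectangle $R=A_1\times\dots\times A_h$, and the leaves partition $\mathbb R^h$. Put
$$f_A=f\mathbf 1_A,\qquad P(A)=\int_Af,\qquad P(R)=\prod_jP(A_j),\qquad F_R=f_{A_1}*\dots*f_{A_h}.$$
In the real experiment, $F_R(y)$ is the joint density of receiving $y$ and reaching the leaf $R$ of the tree for $y$. Define the real number
$$\nu_s(R)=\frac1{2\pi}\int_{-\theta_0}^{\theta_0}\hat F_R(\theta)\,e^{V\theta^2/2-i\theta s}\,d\theta .$$
By linearity, $\nu_s$ at a node is the sum of its values at the children.

Lemma 3.3 handles adaptivity. Lemma 3.4 shows that smoothing $\nu_s(R)$ in $s$ by $\varphi_V$ recovers $F_R$. Lemma 3.5 shows that $\nu_s$ is almost nonnegative. The simulator then walks down the tree according to $\nu_S$. Below, $\sum_R$ runs over the leaves of an arbitrary $Q$-bounded tree.

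#### 3.1.2 Three Lemmas

Let $\omega$ be a nonnegative set function with $\omega(\emptyset)=0$. Write $\omega^*(A,q)$ for the supremum of $\sum_k\omega(A^k)$ over partitions of $A$ into at most $q$ cells.

**Lemma 3.3.** *For any such $\omega_1,\dots,\omega_h$, we have $\sum_R\prod_j\omega_j(A_j)\le\prod_j\omega_j^*(\mathbb R,Q)$.*

*Proof.* Give a node the value $\prod_j\omega_j^*(A_j,q_j)$, where $q_j\ge1$ is the remaining budget of sample $j$. A $q$-valued query splits $A_j$ into $A^1,\dots,A^q$, and
$$\sum_k\omega_j^*(A^k,q_j/q)\le\omega_j^*(A_j,q_j).$$
So the value of a node is at least the sum of its children's values. The value of a leaf is at least $\prod_j\omega_j(A_j)$. ∎

**Lemma 3.4.** *For every $y$,*
$$\sum_R\Big|F_R(y)-\int\varphi_V(y-s)\,\nu_s(R)\,ds\Big|\le QM\xi .$$

*Proof.* By Fourier inversion, the left side is at most $\sum_R\frac1{2\pi}\int_{|\theta|\ge\theta_0}|\hat F_R|$.

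Fix a set $A$ and a frequency $|\theta|\ge\theta_0$. Let $u=|A\cap I|/w$, and let $\phi$ be the argument of $\hat f_A(\theta)$. Then
$$P(A)-|\hat f_A(\theta)|\ge\frac pw\int_{A\cap I}\big(1-\cos(\theta x-\phi)\big)\,dx .$$
For $\beta\le1$, the points of $I$ where $\theta x-\phi$ is within $\beta$ of $2\pi\mathbb Z$ have measure at most
$$\frac{2\beta}{|\theta|}\Big(\frac{|\theta|w}{2\pi}+2\Big)\le\frac{5\beta}{\theta_0}.$$
Take $\beta=\theta_0wu/10$. The integrand is then at least $\beta^2/4$ on at least half of $A\cap I$. Therefore
$$\omega(A):=\sup_{|\theta|\ge\theta_0}|\hat f_A(\theta)|\le P(A)-\frac{p\theta_0^2w^2u^3}{800}.$$
Over a partition of $\mathbb R$ into at most $Q$ cells we have $\sum u^3\ge Q^{-2}$. Hence $\omega^*(\mathbb R,Q)\le1-\theta_0^2\Lambda/(800h)$.

Cauchy–Schwarz and Plancherel give
$$\frac1{2\pi}\int_{|\theta|\ge\theta_0}|\hat F_R|\le\|f_{A_1}\|_2\,\|f_{A_2}\|_2\prod_{j\ge3}\omega(A_j).$$
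Over any such partition, $\sum\|f_A\|_2\le\sqrt Q\|f\|_2\le\sqrt{QM}$. By Lemma 3.3, the sum over leaves is at most $QMe^{-\theta_0^2\Lambda/1600}\le QM\xi$. ∎

**Lemma 3.5.** *For every $s$, we have $\sum_R\nu_s(R)_-\le2\xi$. Moreover, $|\nu_s(\mathbb R^h)|\le\xi$ when $|s|>2h$.*

*Proof.* We may ignore null rectangles. Let $v(A)\in[0,1]$ be the variance of a sample conditioned on $A$, and put $W=\sum_jv(A_j)$. Call $R$ *good* if $W\ge(1-\gamma)hD$, and *bad* otherwise. The root is good.

*Bad leaves.* Every partition into at most $Q$ cells has $\sum P(A)v(A)\ge D$. Also $e^{-\gamma v}\le1-\gamma(1-\gamma/2)v$ on $[0,1]$. Apply Lemma 3.3 to $\omega(A)=P(A)e^{-\gamma v(A)}$, and then Markov's inequality:
$$\sum_{R\text{ bad}}P(R)\le e^{\gamma(1-\gamma)hD-\gamma(1-\gamma/2)hD}=e^{-\gamma^2hD/2}.$$
We always have $|\nu_s(R)|\le P(R)e^{V\theta_0^2/2}\le P(R)e^{\gamma^2hD/4}$. So the bad leaves contribute at most $e^{-\gamma^2hD/4}\le\xi$.

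*Good rectangles.* Let $X_j$ be a sample conditioned on $A_j$, minus its mean $m_j$. It has $|X_j|\le2$ and variance $v_j=v(A_j)$. For complex $\zeta$ with $|\zeta|\le r:=\gamma/60$, the function $M_j(\zeta)=\mathbb Ee^{\zeta X_j}$ satisfies
$$|M_j-1|\le v_jr^2,\qquad|M_j'|\le2v_jr,\qquad|M_j''-v_j|\le4v_jr .$$
Thus $\log M_j$ is analytic on this disc, and $|(\log M_j)''-v_j|\le6rv_j$. Put
$$K(\zeta)=\sum_j\log M_j(\zeta)-\frac{V\zeta^2}2-\zeta\Big(s-\sum_jm_j\Big),\qquad U=W-V.$$
Goodness gives $U\ge\gamma W$ and $U\ge\gamma hD$. Hence $|K''-U|\le U/10$ on the disc, and $U\theta_0^2\ge1$. For real $x,\theta\in[-\theta_0,\theta_0]$, Taylor's formula gives
$$K(x+i\theta)=K(x)+i\theta K'(x)-\tfrac12U\theta^2(1+\kappa),\qquad|\kappa|\le\tfrac1{10}, \tag{2}$$
where $\kappa$ is complex and depends on $x$ and $\theta$. By definition,
$$\nu_s(R)=\frac{P(R)}{2\pi}\int_{-\theta_0}^{\theta_0}e^{K(i\theta)}\,d\theta .$$

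Let $x_0$ minimize the convex function $K$ on $[-\theta_0,\theta_0]$. Move the contour to $\operatorname{Re}\zeta=x_0$, adding two horizontal segments. Since $K(0)=0$, we have $K\le0$ between $0$ and $x_0$. By (2), the integrand on both segments has modulus at most $e^{-0.45U\theta_0^2}\le\xi$. There are two cases for the vertical segment.

- Suppose $x_0=\pm\theta_0$. Strong convexity gives $K(x_0)\le-0.45U\theta_0^2$, so the integrand has modulus at most $\xi$ there too. Thus $|\nu_s(R)|\le P(R)\xi$.

- Otherwise $K'(x_0)=0$. We have $|e^{-y(1+\kappa)}-e^{-y}|\le e^{-0.9y}-e^{-y}$ for $y\ge0$. By (2), the real part of the vertical integral is at least $e^{K(x_0)}$ times
$$\int_{-\theta_0}^{\theta_0}e^{-U\theta^2/2}d\theta-\int_{\mathbb R}\big(e^{-0.45U\theta^2}-e^{-U\theta^2/2}\big)d\theta\ \ge\ \sqrt{2\pi/U}\,(0.68-0.06)>0 .$$
Thus $\nu_s(R)\ge-P(R)\xi$.

So the good leaves also contribute at most $\xi$, which proves the first claim.

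For real $x$, the quantity $K'(x)+s+Vx$ is a sum of $h$ means of laws on $[-1,1]$. Also $V\le h$. When $|s|>2h$, the derivative $K'$ therefore has no zero in $[-\theta_0,\theta_0]$. The first case applies to the root and gives the second claim. ∎

#### 3.1.3 Proofs of the Theorems

*Proof of Theorem 3.2.* Put $g(s)=\nu_s(\mathbb R^h)_+\mathbf 1_{|s|\le2h}$ and $N=\int g$. We show below that $N>0$. The simulator draws $S$ with density $g/N$ and starts at the root. On each query, it moves to a child $R'$ with probability proportional to $\nu_S(R')_+$, and gives the corresponding answer. By additivity, this is always possible. It needs no knowledge of future queries.

Let $\pi_s(R)$ be the probability of reaching $R$ given $S=s$, and read $g(s)\pi_s(R)$ as zero when $g(s)=0$. The positive parts at the children of a node sum to at least its own. Induction down the tree therefore gives $g(s)\pi_s(R)\le\nu_s(R)_+$. By Lemma 3.5,
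$$\sum_R\big|g(s)\pi_s(R)-\nu_s(R)\big|=\nu_s(\mathbb R^h)-g(s)+2\sum_R\nu_s(R)_-\le5\xi .$$

In the ideal experiment, the joint density of $y$ and $R$ is $H_R(y)/N$, where
$$H_R(y)=\int\varphi_V(y-s)\,g(s)\,\pi_s(R)\,ds .$$
Our bounds hold for every tree, including the one that the distinguisher selects on seeing $y$. With Lemma 3.4, they give
$$\sum_R|F_R(y)-H_R(y)|\le6QM\xi\qquad\text{for every }y.$$
Outside $[-4h,4h]$, the density $F$ vanishes, and $H$ has mass at most $N\,\mathbb P[|\Gamma|>2h]\le N\xi$. So
$$|N-1|\le\|F-H\|_1\le48hQM\xi+N\xi .$$
This forces $0<N\le2$. Finally, $\|F-H/N\|_1\le\|F-H\|_1+|N-1|\le100\,hQM\xi$. Averaging over the distinguisher's coins completes the proof. ∎

**Lemma 3.6.** *If $f_{a,B}$ has variance $\sigma_0^2$, then $D_Q(f_{a,B})\ge\sigma_0^2\,\rho\big(\ln(B/a)/(Q+1)\big)$.*

*Proof.* Put $L_0=\ln(B/a)$, so that $\sigma_0^2=2AL_0$. The cells of a nearest-point quantizer are intervals. Splitting one at zero and using conditional means cannot increase the error. This leaves at most $Q+1$ cells of the form $J=\pm[x,xe^u]$, whose parameters $u$ sum to $2L_0$. For each of them,
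$$\frac{\big(\int_Jyf_{a,B}(y)\,dy\big)^2}{\int_Jf_{a,B}}=\frac{2A(1-e^{-u})^2}{1-e^{-2u}}=2A\tanh(u/2).$$
The error is $\sigma_0^2$ minus the sum of these terms. By concavity, that sum is at most $2A(Q+1)\tanh(L_0/(Q+1))$. ∎

*Proof of Theorem 3.1.* Apply Theorem 3.2 with $I=[B/2,B]$, $p=a^2/(2B^2)$ and $M=4/(3a)$. Its parameter $\Lambda$ equals ours, and $QBM\le\sqrt h$. For large $C_0$, its error is at most $\delta/(bT)$. By Lemma 3.6, its Gaussian has variance at least $V$, and any excess can be moved into $S$.

Replace the $bT$ honest sums and their leakage by the ideal experiment, one at a time. At each step, the rest of the execution is a $Q$-bounded distinguisher. The total change is at most $\delta$. Afterwards,
$$y_\tau=(x_\tau+\Gamma_\tau)+S_\tau+\sum_{j\text{ corrupt}}\eta_{\tau,j}.$$
An analyst obtains the first term from $\mathcal G_V$. It generates the other terms and all leakage answers itself. ∎

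## 4 Secure and Private Training

### 4.1 Fixed-Point Arithmetic

Rounding the samples is not enough. Suppose that the samples are integers, the true sums lie in $m\mathbb Z$, and the noisy sum is released exactly. Leaking each sample modulo $q\le Q$ reveals the true sum modulo $q$. This distinguishes $0$ from $m$ unless $q$ divides $m$. If $m$ is a power of two, then $q=3$ suffices. Dropping low-order bits of the noisy sum removes the problem.

**Proposition 4.1.** *In the setting of Theorem 3.1, let $0<\alpha\le\beta\le\sqrt V$. Round every sample to the nearest multiple of $\alpha$. Round every coordinate of $y_\tau$ down to a multiple of $\beta$ before it is seen or used. Then the conclusion holds with $\delta$ replaced by $\delta'=2\delta+2nbT\alpha/\beta$.*

*Proof.* Consider the intermediate algorithm that rounds only $y_\tau$, with leakage applied to the rounded samples. The proof of Theorem 3.1 covers it: the analyst can round $y_\tau$, and a function of a rounded sample is a function of the sample.

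Run both algorithms with the same randomness. They agree unless some unrounded coordinate of the intermediate run lies within $n\alpha/2$ of $\beta\mathbb Z$. The honest sum is independent of the other terms of that coordinate, and is within distance $\delta/(bT)$ of $S+\Gamma$. For every $x$,
$$\sum_{k\in\mathbb Z}\varphi_V(x+k\beta)\le1/\beta+\varphi_V(0)\le2/\beta .$$
So each coordinate causes disagreement with probability at most $\delta/(bT)+2n\alpha/\beta$. A union bound finishes the proof. ∎

Thus $\log_2(nbT/\delta)+O(1)$ extra bits of precision suffice.

### 4.2 Privacy for $n$-Party Training

**Corollary 4.2.** *Run the algorithm of Proposition 4.1 in an MPC protocol secure against $t$ semi-honest parties, with the samples as private inputs. Suppose that only the samples leak, and that $\mathcal G_V$, using the same gradient arithmetic, is $(\varepsilon,\delta_0)$-DP. Against efficient $(t,Q)$-adversaries with efficient leakage functions, the protocol is computationally $(\varepsilon,\delta_0+(1+e^\varepsilon)(\delta'+\mathsf{negl}))$-DP for the honest parties' records.*

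*Proof.* Queries do not affect the execution, so they can be postponed until it ends. By MPC security, the protocol view can be simulated from the corrupt parties' inputs and outputs. This holds even against a distinguisher who knows all inputs and can therefore answer the leakage queries. After this replacement, Proposition 4.1 applies. ∎

**Remark 4.3 (Leaky gradient shares).** In a single real-valued release, the shares of the gradient may leak as well. Let $x$ be shared uniformly and additively modulo a fixed real number, and let party $j$ publish $o_j=[\![x]\!]_j+\eta_j$. Given the noisy sum, the $o_j$ form a uniform sharing of it, independent of the noise. Since $[\![x]\!]_j=o_j-\eta_j$, a query to the pair $([\![x]\!]_j[i],\eta_j[i])$ is a query to $\eta_j[i]$ that depends on public values. Our model allows such queries.

**Remark 4.4 (Few parties).** The proof only counts honest samples. If every party adds $k$ samples that leak separately, and its local additions do not leak, then $h$ becomes $kh$. Under this further assumption, Theorem 3.1 also applies with two parties.

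## 5 Accuracy v/s Leakage Tradeoff

A *scheme* assigns each party a law on $\mathbb R$ with finite variance. To release $x\in\mathbb R^b$, each party draws all $b$ coordinates independently from its law, and the samples are added to $x$. The *cost* is the sum of the $n$ variances.

**Theorem 5.1 (Optimal variance).** *Fix $\mu,\Delta>0$. Consider any sequence of parameters $(n,t,Q,b,\delta)$ with*
$$b\to\infty,\qquad\delta\to0,\qquad h/Q^2\to\infty,\qquad\ln\ln(hb/\delta)=o\big(\ln(h/Q^2)\big).$$

*(a) The infimum cost of a scheme that is $(\mu,\delta)$-Gaussian private against $(t,Q)$-adversaries is*
$$(1+o(1))\,\frac nh\cdot\frac{\Delta^2}{\mu^2}\cdot\frac1{\rho(z)},\qquad z=\frac{\ln(h/Q^2)}{2Q}.$$

*(b) If all parties use the same Gaussian law, the same formula holds with $D_Q^{\mathsf G}$ in place of $\rho(z)$.*

*Both lower bounds hold for non-adaptive leakage.*

The requirement that $h$ be at least of order $Q^2$ cannot be removed.

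**Proposition 5.2.** *Let the samples have any joint distribution. A non-adaptive $(t,Q)$-adversary distinguishes $x=0$ from $x=\Delta e_1$ with error probability at most $4h/(3Q^2)$. The error is zero if $h\le Q/2$.*

*Proof.* For each honest party, place $Q$ equally spaced points on the circle $\mathbb R/2\Delta\mathbb Z$, with an independent uniform shift. Leak the point nearest to the first coordinate of its noise. The rounding errors are independent and uniform on $[-\Delta/Q,\Delta/Q]$. The adversary learns $x[1]$ plus their sum, modulo $2\Delta$. It errs only if that sum has magnitude at least $\Delta/2$. Chebyshev's inequality gives the first claim, and the range of the errors gives the second. ∎

### 5.1 The Optimal Attack

The first lemma turns an estimate of the noise modulo $\lambda$ into a privacy violation. The second gives the quantizer.

**Lemma 5.3.** *Fix $0<W<\Delta^2/\mu^2$. There is a constant $\lambda$ with the following property. Suppose that the adversary can compute $x[i]+Z_i\bmod\lambda$ for all $i\le b$, where the $Z_i$ are i.i.d. with variance at most $W$. Their law may vary with the parameters but not with $x$. Then the release is not $(\mu,\delta)$-Gaussian private once $b$ is large enough and $\delta$ is small enough.*

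*Proof.* Subtracting a known constant, assume $\mathbb EZ_i=0$. Choose $\lambda$ so large that
$$\mu':=\frac{\Delta}{\sqrt W}\Big(1-\frac{50W}{\lambda^2}\Big)>\mu .$$
Let $\psi$ be the $\lambda$-periodic, $1$-Lipschitz triangle wave with $\psi(y)=y$ for $|y|\le\lambda/4$. Put $v=\Delta/\sqrt b$, which is eventually below $\lambda/20$.

The difference $\psi(Z_i+v)-\psi(Z_i)$ equals $v$ when $|Z_i|\le\lambda/5$, and is always at least $-v$. By Chebyshev's inequality, its mean is at least $v(1-50W/\lambda^2)$.

Hence the means of $b^{-1/2}\sum_i\psi(x[i]+Z_i)$ at $x=0$ and at $x=(v,\dots,v)$ differ by at least $\mu'\sqrt W$. Both variances are at most $W$, because $\psi$ is $1$-Lipschitz. The summands are bounded, so the Lindeberg central limit theorem applies along every subsequence on which the variances converge. The midpoint test therefore has advantage at least $2\Phi(\mu'/2)-1-o(1)$. This contradicts (1). ∎

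**Lemma 5.4.** *Let $a,\lambda,z'>0$ satisfy $\operatorname{arsinh}(\lambda/(2a))\le(Q-1)z'$. There is a random quantizer $y\mapsto\hat y$ on $[-\lambda/2,\lambda/2]$, with at most $Q$ levels, such that for every $y$,*
$$\mathbb E(y-\hat y)^2\le\rho(z')\,(y^2+a^2).$$

*Proof.* Write $y=a\sinh w$. Round $w$ to a uniformly shifted grid of step $2z'$, obtaining $w+u$ with $u$ uniform on $[-z',z']$. At most $Q$ grid points are used. With $k=1/\cosh z'$, set
$$\hat y=ka\sinh(w+u)=ky\cosh u+k\sqrt{y^2+a^2}\,\sinh u .$$
Terms odd in $u$ have mean zero. Therefore
$$\mathbb E(y-\hat y)^2=y^2\,\mathbb E(1-k\cosh u)^2+(y^2+a^2)\,k^2\,\mathbb E\sinh^2u\le(y^2+a^2)\,\mathbb E(1-ke^u)^2 .$$
The last expectation equals
$$1-2k\,\frac{\sinh z'}{z'}+k^2\,\frac{\sinh2z'}{2z'}=\rho(z'). \qquad\blacksquare$$

### 5.2 Proof of Theorem 5.1

Put $L=\frac12\ln(h/Q^2)$, so that $L\to\infty$ and $z=L/Q$. We use the fact that
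$$z'=(1+o(1))\,\frac L{Q\pm1}\quad\text{implies}\quad\frac{\rho(z')}{\rho(z)}\to1 . \tag{3}$$
To see this, pass to a subsequence on which either $z\to\infty$ or $z$ is bounded. In the first case, both values of $\rho$ tend to $1$. In the second, $Q\to\infty$ and so $z'/z\to1$. The claim then follows from the continuity of $\rho$ and its behaviour at $0$.

*Upper bound in (a).* Apply Theorem 3.1 with $T=1$ and $\gamma=1/L$, taking $x_1=x$ without batch sampling. Our assumptions give $\ln\Lambda=o(L)$. So $h\ge32Q^2\Lambda$ eventually, and $\ln(B/a)=(1-o(1))L$. By (3), $V=(1+o(1))h\sigma_0^2\rho(z)$. Scale $a$ and $B$ so that $V=\Delta^2/\mu^2$. The cost $n\sigma_0^2$ is then as claimed.

*Lower bound in (a).* Suppose that, along a subsequence, private schemes have cost at most $(n/h)W_0/\rho(z)$, for a fixed $0<W_0<\Delta^2/\mu^2$. Center all the laws and corrupt the $t$ parties of largest variance. The honest variances then sum to at most $\sigma^2:=W_0/\rho(z)$.

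Fix $\epsilon>0$ and $W$ with $(1+\epsilon)W_0<W<\Delta^2/\mu^2$, and take $\lambda$ from Lemma 5.3. Put $a^2=\epsilon\sigma^2/h$. Since $\rho(z)\le z^2/3$,
$$\lambda/a=O(z\sqrt h)=O(Le^L).$$
Hence Lemma 5.4 applies with some $z'=(L+O(\ln L))/(Q-1)$.

The adversary reduces each honest sample modulo $\lambda$ into $[-\lambda/2,\lambda/2]$, which does not increase its magnitude. It leaks the quantized value, using independent shifts for all samples. It then subtracts the leaked values and the corrupt samples from the output. This yields $x[i]+Z_i\bmod\lambda$, where $Z_i$ is a sum of $h$ independent quantization errors. By Lemma 5.4 and (3),
$$\operatorname{Var}Z_i\le\rho(z')(\sigma^2+ha^2)=(1+o(1))(1+\epsilon)W_0 .$$
This is eventually below $W$, contradicting Lemma 5.3.

*Lower bound in (b).* Leak an optimal $Q$-level quantization of each honest sample. If the honest variances sum to $\sigma^2$, the residual has variance $\sigma^2D_Q^{\mathsf G}$. Lemma 5.3 gives $\sigma^2D_Q^{\mathsf G}\ge(1-o(1))\Delta^2/\mu^2$.

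*Upper bound in (b).* Work in units where each sample is a standard Gaussian $G$. Let $f$ be its density conditioned on $[-B,B]$, with $B^2=4\ln(hb/\delta)$. Since $\mathbb P[|G|>B]\le2(\delta/(hb))^2$, conditioning all honest samples changes the view by $o(\delta)$.

Using a quantizer for $f$ on the full Gaussian, and then Cauchy–Schwarz, gives
$$D_Q^{\mathsf G}\le D_Q(f)+4\,\mathbb E\big[G^2\mathbf 1_{|G|>B}\big]=D_Q(f)+O\big(\delta/(hb)\big).$$
Both densities are at least $1/3$ on $[-1/2,1/2]$. In particular $D_Q^{\mathsf G}\ge1/(36Q^2)$, and so $D_Q(f)\ge(1-o(1))D_Q^{\mathsf G}$.

Theorem 3.2 applies with $w=M=1$, $p=1/3$ and $\Lambda=h/(3Q^2B^2)$. Our assumptions imply $\Lambda/\ln(hb/\delta)\to\infty$. We can therefore let $\gamma\to0$ slowly enough that its error is $o(\delta/b)$. The hybrid argument from Theorem 3.1 leaves a secret Gaussian of variance at least $(1-o(1))hD_Q^{\mathsf G}$. Scaling completes the proof. ∎

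## 6 Conclusion

With many honest parties, locally generated noise can remain private even though none of its samples is fully secret. Leakage of $\ell$ bits per sample is asymptotically free when $2^\ell=o(\ln h)$ and fatal when $4^\ell\gg h$. Under its assumptions, Theorem 5.1 gives the exact leading cost in between.

The approach to the leak-free cost is only logarithmic in $h$, and we have not optimized the constants of Theorem 3.2. The optimality result relies on static corruptions and a separate leakage budget for each scalar sample. Adaptive corruptions, pooled budgets and joint leakage from several samples remain open.
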